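# Regularized matrix normal means with unknown separable covariance: a dichotomy between convexity and NP-hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized matrix normal mixtures are fitted by an EM algorithm whose M-step estimates a penalized mean together with row and column covariances. We ask for which penalties this step can be solved. For the ℓ₁, squared ℓ₂, and nuclear norm penalties of Gao *et al.* (2021), it is NP-hard in the worst case, for every positive tuning parameter and even with one cluster. We then classify the penalties that are sums of a nondecreasing concave function of the squared singular values of the *standardized* mean. Let η be the associated shrinkage rule. If σ{σ − η(σ)} is nondecreasing, the step has a single local optimum whenever the unpenalized estimator exists uniquely. A simple iteration converges to it, with a polynomial iteration bound when the sample covariance is nonsingular. For every other penalty in the class, the step is NP-hard. The tractable rule that shrinks least at a given threshold is the positive-part Efron–Morris rule.

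**Keywords:** computational complexity; geodesic convexity; matrix normal distribution; mixture model; regularization; singular value shrinkage

## 1 | INTRODUCTION

Images and multichannel recordings are matrices whose rows and columns are both correlated. Viroli (2011) clustered such data with mixtures of matrix normal distributions, and Gao *et al.* (2021) added a penalty on each cluster mean. Their M-step joins two well-behaved problems. With known covariances, estimating the penalized mean is a convex program. Without the penalty, estimating the covariances is geodesically convex (Wiesel, 2012; Drton *et al.*, 2021; Franks *et al.*, 2021). Is the joint problem still well behaved, and if not, which penalties make it so?

The closest answers concern one unknown variance. Park and Casella (2008) showed that a lasso penalty can then create two modes, and that dividing it by the noise level restores unimodality. Städler *et al.* (2010) used this scaling in mixtures, and Segert and Wycoff (2025) used it for the nuclear norm. Multimodality also occurs in seemingly unrelated regressions (Drton and Richardson, 2004). Hardness is known for concave penalties with general designs (Chen *et al.*, 2017) and for low-rank approximation with general weights (Gillis and Glineur, 2011). Those reductions do not apply here, because every penalty we consider gives an easy problem once the covariances are fixed.

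In this paper, we prove that all three penalties of Gao *et al.* make the M-step NP-hard. Separability is responsible: with an unrestricted covariance, the same instances need only a one-dimensional search. We then standardize the mean by both covariance factors and classify a family that contains all the spectral penalties named by Zhou and Li (2014) as sparsity penalties. One monotonicity condition separates geodesically convex problems from NP-hard ones.

This condition has the form used by Baranchik (1970) for minimaxity and by Maronna (1976) for M-estimators of scatter. To prove it sufficient, we adapt log-majorization arguments (Sra and Hosseini, 2015) and the progress bound for operator scaling (Gurvits, 2004). The main contribution is the converse: any violation of the condition, however slight, implies NP-hardness.

Section 2 defines the problem and an algorithm, and Section 3 states the results. Section 4 treats standard penalties, and Section 5 concludes. The theorems are proved in the Appendices.

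## 2 | METHOD

### 2.1 | The penalized M-step

Let $Y_1,\dots,Y_n$ be $r\times p$ matrices with weights $w_i\ge0$ summing to one. Write $\bar Y=\sum w_iY_i$ and $X_i=Y_i-\bar Y$, and let $S=\sum w_i\,\mathrm{vec}(X_i)\mathrm{vec}(X_i)^T$. For each cluster, the M-step minimizes

$$L(M,U,V)=\sum_i w_i\|U^{-1/2}(Y_i-M)V^{-1/2}\|_F^2+p\log|U|+r\log|V|+2J \tag{1}$$

over $M$ and positive definite $U,V$. We identify pairs $(U,V)$ with the same product $V\otimes U$.

In Gao *et al.* (2021), the $w_i$ are the posterior memberships divided by their total $n_j$, and $J=\lambda P(M)/n_j$. Here $P$ is the entrywise ℓ₁ norm, the squared Frobenius norm (as in their update (12)), or the nuclear norm. With one cluster, $w_i=1/n$ and (1) defines the whole estimator.

Minimizing over $M$ gives the profile criterion

$$F=\mathrm{tr}\{(V\otimes U)^{-1}S\}+p\log|U|+r\log|V|+T, \tag{2}$$

where $T=\min_M\{\|U^{-1/2}(\bar Y-M)V^{-1/2}\|_F^2+2J\}$.

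### 2.2 | Standardized spectral penalties

Call $g:[0,\infty)\to[0,\infty)$ *admissible* if $g(0)=0$ and $s\mapsto g(\sqrt s)$ is nondecreasing and concave. With $\sigma_k$ denoting singular values, its *standardized penalty* is

$$J=\sum_k g\{\sigma_k(U^{-1/2}MV^{-1/2})\}. \tag{3}$$

In a mixture, multiplying each component density by $e^{-J}$ gives the M-step (1). For $\sigma\ge 0$, let $\eta(\sigma)$ be the smallest minimizer of $(\sigma-y)^2+2g(y)$ over $y\ge0$, and define

$$\psi(\sigma)=\sigma\{\sigma-\eta(\sigma)\}.$$

Suppose that $\tilde Y=U^{-1/2}\bar YV^{-1/2}$ has singular value decomposition $\Phi\,\mathrm{diag}(\sigma_k)\,\Omega^T$. By von Neumann's trace inequality, an optimal mean for given $(U,V)$ is

$$M=U^{1/2}\Gamma V^{1/2},\qquad \Gamma=\Phi\,\mathrm{diag}\{\eta(\sigma_k)\}\,\Omega^T. \tag{4}$$

### 2.3 | Computation

The following iteration resembles the usual covariance updates, but it centers only one of the two factors in each sum.

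> **Algorithm 1**
>
> **Initialize:** $V=I$ and $U=\bar sI$, where $\bar s=(\mathrm{tr}\,S+\|\bar Y\|_F^2)/(rp)$.
>
> **Repeat:**
> 1. Compute $M$ from (4).
> 2. Set $U^+=p^{-1}\sum w_i(Y_i-M)V^{-1}Y_i^T$ and $V^+=r^{-1}\sum w_i(Y_i-M)^TU^{-1}Y_i$.
> 3. Move to whichever of $(U^+,V)$ and $(U,V^+)$ has the smaller $F$.

## 3 | THEORY

We first give the positive result. Its proof is in Appendix B.

**Theorem 1.** *Let $J$ be the standardized penalty of an admissible $g$ for which $\psi$ is nondecreasing. Assume that the unpenalized criterion has a unique minimizer. Then $L$ has exactly one local minimizer. It is global, and Algorithm 1 converges to it.*

*If $S$ is nonsingular, the assumption holds, and after $t$ iterations*

$$F-\min F\le \frac{12\,rp\,(1+rp\Lambda)^2}{t},\qquad \Lambda=\log\frac{\bar s}{\lambda_{\min}(S)}. \tag{5}$$

For rational data and weights, $\Lambda$ is polynomial in the input length. We call such a penalty *tractable*. The bound counts iterations in exact arithmetic.

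The next result covers every remaining admissible $g$ and the original penalties. Its proof is in Appendix C.

**Theorem 2.** *Let $w_i=1/n$, and fix one of the following penalties:*

*(i) the standardized penalty of an admissible $g$ for which $\psi$ fails to be nondecreasing;*

*(ii) $J=\lambda P(M)/n$, where $\lambda>0$ and $P$ is the ℓ₁, squared Frobenius, or nuclear norm.*

*Then both statements below hold, even for square $d\times d$ data with $S$ diagonal and nonsingular.*

*(a) Given rational data, it is NP-hard to compute $\min L$ within additive error 1.*

*(b) For every $k$, there are data with $d\le Ck^3$ for which $L$ has at least $2^k$ local minimizers. The constant $C$ depends only on the penalty.*

An error of 1 in $L$ is an error of $n/2$ in the penalized log-likelihood. The two theorems together determine how little a tractable rule can shrink.

**Corollary 1.** *If a tractable rule vanishes on $[0,\tau)$, then $\eta(\sigma)\le(\sigma-\tau^2/\sigma)_+$ for all $\sigma>0$. Equality is attained by a tractable penalty.*

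Indeed, monotonicity forces $\psi\ge\tau^2$ on $[\tau,\infty)$. The concave penalty with $g'(y)=\{(y^2+4\tau^2)^{1/2}-y\}/2$ gives $\psi=\min(\sigma^2,\tau^2)$. Its rule is the positive-part version of the estimator of Efron and Morris (1972).

**Corollary 2.** *Given rational data and an integer $s$, it is NP-hard, under Turing reductions, to compute within 1 the minimum $L_s$ of the unpenalized criterion subject to $\mathrm{rank}(M)\le s$.*

To see this, apply Theorem 2 to $g(y)=1\{y>0\}$, for which $\min L=\min_s(L_s+2s)$. If one covariance factor is known, the same problem is reduced-rank regression and has an explicit solution (Anderson, 1951).

To isolate the role of separability, replace $V\otimes U$ in case (ii) by an unrestricted covariance, with $S$ nonsingular. Up to a constant, the criterion profiled over the covariance is $\log\{1+q(M)\}+2J$, where $q(M)=\|S^{-1/2}\mathrm{vec}(\bar Y-M)\|^2$. Now

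$$\log(1+q)=\min_{u>0}\{u(1+q)-1-\log u\},$$

and the problem is convex in $M$ for fixed $u$. The optimal $\log u$ lies in $[-\log\{1+q(0)\},0]$, and missing it by $x$ costs at most $e^x-1-x$. A grid of convex programs with spacing $\sqrt\epsilon$ in $\log u$ therefore achieves error $\epsilon\le1$.

## 4 | EXAMPLES

Table 1 applies the classification to standardized penalties.

**TABLE 1** Classification of common admissible penalties and rules

| Penalty or rule | Behavior of $\psi$ | M-step |
|---|---|---|
| Nuclear norm, ridge, elastic net | nondecreasing | tractable |
| Positive-part Efron–Morris | $\min(\sigma^2,\tau^2)$ | tractable |
| $g(y)=\lambda\log(1+y/a)$ | see below | tractable if $2\lambda\le a^2$, otherwise NP-hard |
| $g(y)=\lambda y^q$, $0<q<1$ | jumps down | NP-hard |
| Rank, SCAD, MCP | positive, then zero | NP-hard |
| $\eta=(\sigma^2-\tau^2)_+^{1/2}$ | falls from $\tau^2$ to $\tau^2/2$ | NP-hard |

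For the logarithmic penalty, put $v=\lambda/(a+\eta)$. Then $\psi=\lambda-av+v^2$ wherever $\eta>0$. When $\eta$ is continuous, $v$ decreases from $\lambda/a$ to 0, which gives the stated threshold. A discontinuity requires $\lambda>a^2$ and makes $\psi$ jump down.

The statistical price of tractability is small in the benchmark of Gavish and Donoho (2014), which has known covariances, large square matrices, and fixed rank. There, a signal singular value $x>1$ contributes asymptotic loss $2-x^{-2}+\{\eta(x+1/x)-x+1/x\}^2$. The worst loss per component is 6 for the best soft threshold and 3 for the best hard threshold. It is 2 for the optimal rule, the last row of Table 1 with $\tau=2$. Substituting the Efron–Morris rule with $\tau=2$ gives

$$2+\max_{0\le u\le1}u\{4(1-u)^2/(1+u)^2-1\}\approx2.18.$$

## 5 | CONCLUDING REMARKS

We have shown that (a) convexity of a penalty does not make the joint M-step tractable; (b) standardizing the nuclear norm or ridge penalty does; and (c) within the admissible class, shrinkage can be reduced as far as the Efron–Morris rule and no further, unless NP-hardness is accepted.

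The hardness results are worst-case statements, and they do not say how often spurious optima arise in samples from the model. That frequency, and the risk of the Efron–Morris rule with estimated covariances, are left open.

## APPENDIX A | PRELIMINARIES

Write $A=U^{-1}$ and $B=V^{-1}$, and regard $F$ and $T$ as functions of $(A,B)$. Let $\zeta(x)=x-1-\log x$. For admissible $g$, define

$$H(s)=\min_{y\ge0}\{(\sqrt s-y)^2+2g(y)\},\qquad E(x)=H(e^x).$$

By (4), $T=\sum_kH(\sigma_k^2)=\mathrm{tr}\,H(\tilde Y^T\tilde Y)$.

**Lemma 1.** *$H$ is nondecreasing and concave, with $0\le H(s)\le s$. The function $E$ is convex if and only if $\psi$ is nondecreasing.*

*Proof.* For $y>0$, $2g(y)$ is the infimum of a family of majorants $a+by^2$ with $a,b\ge0$. Minimizing over $y$ gives

$$H(s)=\min\Big[s,\ \inf_{(a,b)}\{a+bs/(1+b)\}\Big], \tag{6}$$

which proves the first claim. Next, $\sigma^2-H(\sigma^2)=\max_y\{2\sigma y-y^2-2g(y)\}$ is convex, with left derivative $2\eta(\sigma)$. Thus $\eta$ is nondecreasing, and $E$ is locally Lipschitz with left derivative $\psi(e^{x/2})$. ∎

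## APPENDIX B | PROOF OF THEOREM 1

**Step 1: the mean.** Both $\psi$ and $\eta=\sigma-\psi/\sigma$ are nondecreasing, so neither can jump. Hence $H$ is $C^1$ on $[0,\infty)$, with $H'(\sigma^2)=1-\eta(\sigma)/\sigma$, and $F$ is $C^1$.

By (6), $\eta(\sigma)/\sigma$ is nondecreasing and eventually positive, so $\eta$ maps onto $[0,\infty)$. Therefore $y^2+2g(y)$ has a supporting line at every point, and is convex and nondecreasing. Its sum over singular values is then convex, so $\|\tilde Y-\Gamma\|_F^2+2\sum g\{\sigma_k(\Gamma)\}$ is convex in $\Gamma$.

For any minimizer $\Gamma$, this expression is a smooth function of $\tilde Y$ that touches $\mathrm{tr}\,H(\tilde Y^T\tilde Y)$ from above. Equating gradients gives $\Gamma=\tilde Y\{I-H'(\tilde Y^T\tilde Y)\}$. The optimal mean is thus unique and continuous in $(A,B)$.

**Step 2: convexity.** Any two pairs of precision matrices are joined by a curve

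$$A_t=A^{1/2}e^{tG_1}A^{1/2},\qquad B_t=B^{1/2}e^{tG_2}B^{1/2}, \tag{7}$$

with $G_1,G_2$ symmetric. Along it, the standardized singular values are those of $Y(t)=e^{tG_1/2}\tilde Ye^{tG_2/2}$. Let $x(t)$ list the logarithms of the nonzero squared singular values in decreasing order.

The sum of the first $j$ entries of $x(t)$ is $2\log\|\wedge^jY(t)\|$, where $\wedge^j$ is the exterior power and $\|\cdot\|$ is the operator norm. For complex $t$, this norm depends only on $\mathrm{Re}\,t$. Its logarithm is therefore convex, by Hadamard's three-lines theorem. Hence $x\{(t+t')/2\}$ is weakly majorized by $\{x(t)+x(t')\}/2$. Since $E$ is convex and nondecreasing, $T=\sum_kE\{x_k(t)\}$ is convex in $t$.

The unpenalized criterion $F_0=F-T$ has a unique minimizer if and only if it is coercive, meaning that its sublevel sets in $B\otimes A$ are compact (Drton *et al.*, 2021, Lemma 2.2). Along (7), $F_0$ is a nonnegative combination of exponentials plus an affine function. It is either strictly convex or affine, and coercivity excludes the latter unless $B_t\otimes A_t$ is constant. As $T\ge0$, $F$ is also coercive and strictly convex along these curves. Its only stationary point is its global minimizer.

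At a local minimizer of $L$, the mean is optimal by Step 1. With $\Gamma$ held fixed, $L$ is smooth in $(A,B)$ and touches $F$ from above. So $F$ is stationary there, which proves uniqueness.

**Step 3: progress.** Put $\tilde X_i=A^{1/2}X_iB^{1/2}$ and $R_1=A^{1/2}U^+A^{1/2}$. Then

$$pR_1=\sum w_i\tilde X_i\tilde X_i^T+\tilde YH'(\tilde Y^T\tilde Y)\tilde Y^T.$$

The first term is positive definite, since otherwise $F_0$ would be unbounded below. Concavity of $\mathrm{tr}\,H(\tilde Y^TN\tilde Y)$ in $N\succ0$ gives

$$F(A^{1/2}NA^{1/2},B)\le F(A,B)+p\,\mathrm{tr}\{(N-I)R_1\}-p\log|N|,$$

with equality to first order at $N=I$. The row update is $N=R_1^{-1}$, so it lowers $F$ by at least $p\,\mathrm{tr}\,\zeta(R_1)$. Likewise, the column update lowers $F$ by at least $r\,\mathrm{tr}\,\zeta(R_2)$, where $R_2=B^{1/2}V^+B^{1/2}$.

Let $u=\max(\|R_1-I\|_*/r,\ \|R_2-I\|_*/p)$, where $\|\cdot\|_*$ is the nuclear norm. The function $\chi(v)=v^2/\{2(1+v)\}$ is convex and increasing, and $\zeta(x)\ge\chi(|x-1|)$. By Jensen's inequality, one iteration lowers $F$ by at least $rp\,\chi(u)$.

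**Step 4: the rate.** Let $D$ bound the absolute logarithms of the eigenvalues of $(B\otimes A)^{-1}(B'\otimes A')$, over all pairs of points in the initial sublevel set. Join the current point to the minimizer by (7), for $0\le t\le 1$. Use the scale ambiguity to make the extreme eigenvalues of $G_1$ sum to zero. Then $\|G_1\|+\|G_2\|\le D$, and convexity gives

$$F-\min F\le-p\,\mathrm{tr}\{G_1(R_1-I)\}-r\,\mathrm{tr}\{G_2(R_2-I)\}\le rpDu.$$

The normalized gaps $\delta_t=(F-\min F)/(rp)$ therefore satisfy

$$\delta_{t+1}\le\delta_t-\frac{\delta_t^2}{2D(D+\delta_0)}.$$

Taking reciprocals yields $\delta_t\le2D(D+\delta_0)/t$. Compactness and uniqueness give convergence of the iterates.

Finally, suppose $s_0=\lambda_{\min}(S)>0$. Then

$$F\ge F_0\ge rp(1+\log s_0)+\mathrm{tr}\,\zeta(s_0B\otimes A),$$

so $F_0$ is coercive. Initially $F\le rp(1+\log\bar s)$, so $\delta_0\le\Lambda$. Since $|\log x|\le1+\zeta(x)$, we may take $D=2(1+rp\Lambda)$. This proves (5). ∎

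## APPENDIX C | PROOF OF THEOREM 2

We first embed an energy on a graph into $F$. We then build a two-state variable from the nonconvexity of $E$ and reduce from MAX-CUT.

### C.1 | Properties shared by both cases

All data sets below have $n=4d^2$. In case (ii), $P$ is homogeneous of degree $q\in\{1,2\}$. Multiply the data by the integer $n^{1/q}$ and rescale $M$ and $U$ accordingly. This replaces $\lambda/n$ by $\lambda$ and adds the known constant $(2d^2/q)\log n$ to $L$. We may therefore take $J=\lambda P(M)$, and in this case we define

$$H(s)=\min_y\{s(1-y)^2+2\lambda|y|^q\},\qquad E(x)=H(e^x).$$

Three properties hold in both cases.

**(P1)** *$H$ is nonnegative, nondecreasing, and concave, and $E$ is not convex.* In case (i), this is Lemma 1. In case (ii), $H$ is an infimum of nondecreasing affine functions, and $E$ is bounded and nonconstant. In particular, $H(\rho s)\le\rho H(s)$ for $\rho\ge1$.

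**(P2)** *If $A'\preceq\rho_1A$ and $B'\preceq\rho_2B$ with $\rho_1,\rho_2\ge1$, then $T(A',B')\le\rho_1\rho_2T(A,B)$.* In case (i), compare singular values and use (P1). In case (ii), compare the quadratic forms and use $J\ge0$. In particular, $F$ is continuous.

**(P3)** *If $A,B$ are diagonal and $\bar Y$ is a 0–1 matrix with at most one 1 in each row and column, then $T=\sum_{\bar Y_{ij}=1}H(A_{ii}B_{jj})$.* In case (i), these products are the nonzero squared singular values. In case (ii), setting $M$ to zero off the support of $\bar Y$ increases neither the quadratic term nor $P$. The problem then separates over the remaining entries.

### C.2 | Embedding an energy

Take $m$ indices, symmetric coefficients $c_{uv}>0$ and integers $N_{uv}\ge0$ for $u\ne v$, and a number $\omega>0$. With $x=-\log\omega$, define

$$\mathcal E(h)=\sum_{u<v}\Big[2c_{uv}\cosh(h_u-h_v)+N_{uv}\{E(x+h_u-h_v)+E(x-h_u+h_v)\}\Big]. \tag{8}$$

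Choose an integer $b\ge\max_u\sum_vN_{uv}$. Put $d=mb$, and split the rows and columns into $m$ groups of size $b$. Let $\bar Y$ be a 0–1 matrix with $N_{uv}$ ones in block $(u,v)$ and none in the diagonal blocks, such that no two ones share a row or column.

Give cell $(i,j)$ the variance $s_{ij}=\omega m$ in a diagonal block, and $s_{ij}=\omega c_{uv}/b^2$ in block $(u,v)$. The data are the matrices $\bar Y\pm d\sqrt{s_{ij}}\,e_ie_j^T$, each taken twice. Their mean is $\bar Y$, and $S$ is diagonal with entries $s_{ij}$.

Let $a_u=\mathrm{tr}(A_{uu})/b$, $h_u(A)=\log a_u$, and $\bar F=F-d^2(1+\log\omega)$.

**Lemma 2.** *For every $h$, there is a pair $(A,B)$ with $h(A)=h$ and $\bar F=\mathcal E(h)$. For every pair $(A,B)$ and every $\rho>1$,*

$$\bar F(A,B)\ge\min\big[d\,\zeta(1/\rho),\ \rho^{-3}\mathcal E\{h(A)\}\big].$$

*Proof.* Put $a'_u=\mathrm{tr}(B_{uu})/b$ and $\xi_u=\omega a_ua'_u$. Let $\tilde A$ have blocks $A_{uv}/(a_ua_v)^{1/2}$, and define $\tilde B$ similarly. Both have trace $d$. Substituting in (2), with $h=h(A)$, gives the identity

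$$\bar F=d\Big\{b\sum_u\zeta(\xi_u)+\mathrm{tr}\,\zeta(\tilde A)+\mathrm{tr}\,\zeta(\tilde B)\Big\}+\sum_{u\ne v}c_{uv}\xi_ve^{h_u-h_v}+T(A,B).$$

All terms are nonnegative. By (P3), the sum equals $\mathcal E(h)$ at $A^\circ=\mathrm{diag}(e^{h_u}I_b)$ and $B^\circ=\omega^{-1}\mathrm{diag}(e^{-h_u}I_b)$.

If some $\xi_u$, or some eigenvalue of $\tilde A$ or $\tilde B$, is below $1/\rho$, then $\bar F\ge d\,\zeta(1/\rho)$. Otherwise $A^\circ\preceq\rho A$ and $B^\circ\preceq\rho^2B$, and (P2) gives $\bar F\ge\rho^{-3}\mathcal E(h)$. ∎

### C.3 | A two-state variable

Since $E$ is not convex, it exceeds its chord somewhere on an interval $[x_1,x_2]$. For small $\kappa>0$, the function $E(x)-\text{chord}(x)-\kappa(x-x_1)(x_2-x)$ has an interior maximizer $x_0$. Set

$$\phi(h)=E(x_0+h)+E(x_0-h),\qquad\phi_\epsilon(h)=\phi(h)+\epsilon\cosh h.$$

Then $\phi(h)\le\phi(0)-2\kappa h^2$ on some interval $|h|\le\bar h$. Thus $\phi$ rewards small separations, and we need a variable whose two states are close enough to benefit. We obtain it by subtracting two nearly equal double wells.

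**Lemma 3.** *There are $\epsilon,\epsilon'>0$ and $\delta\in(0,\bar h/2]$ with the following property. For every open interval $I\ni\delta$, there is a positive integer $\nu$ such that all minimizers of*

$$W(h,z)=\nu\{\phi_\epsilon(z)+\phi_{\epsilon'}(z-h)\}+\cosh h$$

*satisfy $|h|\in I$.*

*Proof.* Let $\mathcal A_\epsilon$ be the nonempty compact set of minimizers of $\phi_\epsilon$. Choose $\epsilon_0$ so small that $0\notin\mathcal A_\epsilon$ for $0<\epsilon\le\epsilon_0$.

These sets are pairwise disjoint. Indeed, concavity of $H$ provides, at each $z$, a smooth $\tilde\phi\ge\phi$ with equality at $z$. If $z\in\mathcal A_\epsilon$, then $\tilde\phi'(z)=-\epsilon\sinh z$, which determines $\epsilon$.

For $\epsilon\in[\epsilon_0/2,\epsilon_0]$, the sets lie in one bounded interval. Hence two of them, $\mathcal A_\epsilon$ and $\mathcal A_{\epsilon'}$, are at a distance $\delta\in(0,\bar h/2]$.

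The expression in braces is coercive. It is minimized exactly when $z\in\mathcal A_\epsilon$ and $z-h\in\mathcal A_{\epsilon'}$, and the least $|h|$ among these points is $\delta$. Comparison with such a point shows that a minimizer of $W$ has $|h|\le\delta$, with the braces within $\cosh(\delta)/\nu$ of their minimum. By compactness, $|h|\to\delta$ uniformly over minimizers as $\nu\to\infty$. ∎

Put $\Delta=\phi(0)-\phi(2\delta)>0$. Choose $I\subset(0,\infty)$ so small that, for $h,h'\in I$,

$$|\phi(h-h')-\phi(0)|\le\Delta/200,\qquad|\phi(h+h')-\phi(2\delta)|\le\Delta/200.$$

Take $W$ from Lemma 3. Let $W_*$ be its minimum, attained at a pair of points $\pm(h_*,z_*)$. By coercivity, there is $\theta>0$ such that $W\ge W_*+\theta$ whenever $|h|\notin I$. Fix an integer $\nu'\ge\phi(0)/\theta$, and define

$$Z(h,z,h',z')=\nu'\{W(h,z)+W(h',z')\}+\phi(h-h'),\qquad\gamma=2\nu'W_*+\phi(0).$$

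If $|h|$ or $|h'|$ is outside $I$, then $Z\ge\gamma$. Together with the choice of $I$, this gives

$$Z\ge\gamma-\Delta\,1\{hh'<0\}-\Delta/200\quad\text{everywhere}, \tag{9}$$

$$Z\le\gamma-\Delta\,1\{hh'<0\}+\Delta/200\quad\text{if }(h,z),(h',z')\in\{\pm(h_*,z_*)\}. \tag{10}$$

All these constants depend only on the penalty.

### C.4 | Proof of (a)

Take a graph with $\ell$ edges, no isolated vertices, and maximum cut size $\mathrm{mc}\ge\ell/2$. Approximating $\mathrm{mc}$ within any fixed ratio above $16/17$ is NP-hard (Håstad, 2001). So is estimating it within $\ell/100$.

Use an anchor index 0 and two indices $u,u'$ for each vertex $u$. Add unused indices to make $m$ a perfect square. Define

$$\mathcal E_0(h)=\sum_{\text{edges }\{u,v\}}Z(h_u-h_0,\ h_{u'}-h_0,\ h_v-h_0,\ h_{v'}-h_0).$$

By (9), $\mathcal E_0\ge\ell\gamma-\Delta\,\mathrm{mc}-\ell\Delta/200$. Let $h^\dagger$ assign $\pm(h_*,z_*)$ to the vertices according to a maximum cut, and zero to the other indices. By (10), $\mathcal E_0(h^\dagger)\le\ell\gamma-\Delta\,\mathrm{mc}+\ell\Delta/200$.

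The function $\mathcal E_0$ has the form (8) with $x=x_0$, except that some $c_{uv}$ vanish. Each nonzero $2c_{uv}$ is an integer multiple of $\epsilon$, $\epsilon'$, or 1. Fix $\rho>1$ with $(\rho^4-1)(\gamma+\Delta)\le\Delta/1000$. Replace $e^{-x_0}$ and each nonzero $c_{uv}$ by squares of rationals within a factor $\rho$, and replace each zero $c_{uv}$ by $m^{-4}$. By (P1), the resulting energy satisfies

$$\mathcal E\ge\mathcal E_0/\rho,\qquad\mathcal E(h^\dagger)\le\rho\,\mathcal E_0(h^\dagger)+O(1).$$

Choose $b=O(\ell)$ large enough for Section C.2 and for $d\,\zeta(1/\rho)\ge\ell(\gamma+\Delta)$. The data are rational and can be written down in polynomial time. Only finitely many constants depending on the penalty are used, each to a fixed precision. Lemma 2 now gives

$$\big|\min\bar F-\ell\gamma+\Delta\,\mathrm{mc}\big|\le\ell\Delta\Big(\frac1{200}+\frac1{1000}\Big)+O(1).$$

The difference between $\min L$ and $\min\bar F$ can be computed within 1 in polynomial time. Hence an estimate of $\min L$ within 1, together with fixed rational approximations of $\gamma$ and $\Delta$, determines $\mathrm{mc}$ within $\ell/100$ for all large $\ell$. This proves (a).

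### C.5 | Proof of (b)

Take $m=2k+1$, $\omega=e^{-x_0}$, and the energy $\sum_{u=1}^kW(h_u-h_0,h_{u'}-h_0)$. Replace its zero coefficients $c_{uv}$ by sufficiently small positive numbers.

The signs of $h_u(A)-h_0(A)$, for $1\le u\le k$, define $2^k$ disjoint open sets of matrices $B\otimes A$. By Lemma 2, each set contains a point with $\bar F\le kW_*+\theta/4$. On its boundary, some $h_u=h_0$, so $\mathcal E\ge kW_*+\theta$.

Choose $\rho^3=(kW_*+\theta)/(kW_*+\theta/2)$. Then $\zeta(1/\rho)$ is of order $k^{-2}$, so some $d=O(k^3)$ makes $\bar F\ge kW_*+\theta/2$ on every boundary. Since $S$ is nonsingular, $F$ is coercive, and it has a local minimizer inside each set. Adjoining an optimal mean to each gives $2^k$ local minimizers of $L$. ∎
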